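# Warm-Starting an Interior-Point Method from a Nearly Correct Active Set: Cube-Root Bounds for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a nearly correct active set is worth to an interior-point method. Consider a solvable convex quadratic or linear program with $m$ inequality constraints, and a guess of its active set that is wrong for at most $k\le\sqrt m/\log m$ constraints. Let $R$ bound the optimal slacks and multipliers. We propose an infeasible primal-dual method, with one barrier parameter per constraint, that classifies every constraint whose optimal slack or multiplier is at least $\epsilon$ within
$$O\big((mk\log m)^{1/3}\,(k\log m+\log(R/\epsilon))\big)$$
iterations, in exact arithmetic. Each iteration solves one Newton system for two right-hand sides. Under linear independence and strong second order sufficiency, the method stops at the exact solution. We also show that the exponent $1/3$ is optimal among deterministic methods that access the Hessian only through gradients and Newton systems. Whatever scalings and barrier parameters it uses, such a method needs $\Omega((m/\log^2m)^{1/3})$ of these in the worst case, even when $k=1$ and $R/\epsilon=O(m)$.

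**Keywords:** quadratic programming, primal-dual interior-point methods, warm start, vector barrier parameter, iteration complexity, lower bounds

## 1. Introduction

Interior-point methods are hard to restart. When a sequence of related problems is solved, the previous active set is often correct except for a few constraints, yet it is not clear how an interior-point method should use it. We consider this question for the problem
$$\min_{x\in\mathcal R^n}\ f(x)=\tfrac12\langle x,Wx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad d(x)=Bx-b\ge0, \tag{P}$$
where $W$ is positive semidefinite and $B$ has $m$ rows.

Our starting point is the method of Bakhtiari and Tits [4]. It may be started on the boundary, a feature they recommend for repeated use in an inner loop. It leaves a non-KKT stationary point, where the wrong constraints are active, by raising the barrier parameters of constraints whose multiplier estimates have the wrong sign. Their analysis is asymptotic. It leaves open how many Newton systems it takes to repair an active set that is wrong in $k$ places, when a barrier parameter can be chosen for each constraint.

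From a cold start, path-following methods need $O(\sqrt m)$ iterations per digit of accuracy [14]. For linear programs, Lee and Sidford [12] replace $m$ by the rank of $B$, up to logarithms. Work on warm starts (e.g., [5, 9, 16, 18]) builds a starting point from an earlier solve and analyzes it in terms of the perturbation of the data. This reduces the number of digits to be gained rather than the worst-case cost of a digit. Lower bounds (e.g., [1, 8, 17]) concern methods tied to the central path or to particular search directions.

We show that, for small $k$ and up to logarithms, the answer is $m^{1/3}$. The upper bound is the one in the abstract (Theorems 6 and 7). It needs no estimate of the optimal slacks and multipliers, and it does not depend on the conditioning of $W$ or $B$. Ignoring logarithms, it improves on the $\sqrt m$ bound at every accuracy when $k\ll m^{1/8}$, and for all $k\ll\sqrt m$ once $\log(R/\epsilon)\ge k\log m$. The lower bound (Theorem 10) holds for $k=1$, on strictly convex problems with bound constraints. It applies to every deterministic method that sees $W$ only through gradients and Newton systems. We know of no earlier result that lowers the exponent $1/2$ for the number of Newton systems on the strength of an active-set guess alone.

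The key idea is to treat the two members of each complementary pair differently. The variable that the guess declares zero takes short steps and is never corrected. Its partner takes long steps. If the partner drops too low, it is reset and the barrier parameter of that constraint is doubled. A reset does no harm where the guess is right, and the doubling limits how often it can occur where the guess is wrong.

Several ingredients are borrowed. Resetting multipliers and raising individual barrier parameters are features of [4], and vector targets appear in [10]. The doubling argument is Clarkson's [7]. The search direction is related to homogeneous formulations [2]. Reweighting of blocking coordinates was used to beat the square root in network flow problems [6, 11, 13]. The lower bound uses a resisting oracle in the sense of [15].

Section 2 motivates and states the algorithm, and Section 3 analyzes it. Section 4 constructs the worst-case examples, and Section 5 lists open questions. Components of vectors carry superscripts, $e$ is the vector of ones, $e_i$ is a coordinate vector, and vector inequalities hold componentwise. Arithmetic is exact throughout.

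## 2. The algorithm

A *KKT pair* for (P) is a pair $(x,z)$ with $Wx+c=B^Tz$, $d(x)\ge0$, $z\ge0$ and $\langle d(x),z\rangle=0$. We are given a set $G\subseteq\{1,\dots,m\}$ of constraints guessed to be active, and an integer $k\ge1$.

**Assumption 1.** $W$ is symmetric positive semidefinite, and $W+B^TB$ is positive definite.

**Assumption 2.** There is a KKT pair $(x^*,z^*)$ for which
$$S=\{j\in G: d_j(x^*)>0\}\cup\{j\notin G: z^{*j}>0\}$$
has at most $k$ elements.

The second part of Assumption 1 only excludes directions along which a solvable problem is constant.

It is convenient to rename the slacks and multipliers according to the guess. Given $(x,z)$, put
$$(u^j,v^j)=\begin{cases}(d_j(x),\,z^j)&j\in G,\\ (z^j,\,d_j(x))&j\notin G.\end{cases}$$
Let $\mathcal L$ be the affine set of all $(u,v)$ that arise from pairs with $Wx+c=B^Tz$, regardless of signs. The point $(u^*,v^*)\in\mathcal L$ corresponding to $(x^*,z^*)$ is nonnegative, satisfies $\langle u^*,v^*\rangle=0$, and has $u^{*j}=0$ for $j\notin S$.

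**Lemma 1.** *Suppose Assumption 1 holds. Then* (i) $\langle u-u',v-v'\rangle\ge0$ *for all $(u,v),(u',v')\in\mathcal L$, and* (ii) *for every positive diagonal $D$ and every $y\in\mathcal R^m$, exactly one pair satisfies*
$$(u,v)\in\mathcal L,\qquad u+Dv=y. \tag{1}$$

**Proof:** The inner product in (i) equals $\langle B(x-x'),z-z'\rangle=\langle x-x',W(x-x')\rangle$. In terms of $(x,z)$, system (1) consists of $Wx+c=B^Tz$ and $Z_1d(x)+Z_2z=y$, with $Z_1,Z_2$ positive diagonal. Eliminating $z$ leaves the positive definite matrix $W+B^TZ_2^{-1}Z_1B$. □

Thus (1) is an ordinary primal-dual Newton system. We combine two of its solutions into a direction. Let $(p,q)$ solve (1) with right-hand side $0$, and let $(p+p',q+q')$ solve it with right-hand side $y$. If $q=0$, then $p=0$ and a KKT pair has been found. Otherwise the quadratic
$$Q(s)=\langle p'+sp,\;q'+sq\rangle$$
has leading coefficient $-\langle q,Dq\rangle<0$, and $Q(0)\ge0$ by Lemma 1. Its largest root $\bar s$ therefore exists and is nonnegative. Set
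$$(\Delta\xi,\Delta\sigma)=(p'+\bar sp,\;q'+\bar sq). \tag{2}$$

**Lemma 2.** *Suppose Assumptions 1–2 hold and $q\ne0$. Then*
$$\Delta\xi+D\Delta\sigma=y,\qquad\langle\Delta\xi,\Delta\sigma\rangle=0,\qquad\langle\Delta\xi,v^*\rangle+\langle\Delta\sigma,u^*\rangle\le0.$$

**Proof:** The two equations hold by construction. For $s>\bar s$, the point $(p+p'/s,\,q+q'/s)$ lies in $\mathcal L$. Applying Lemma 1(i) to it and to $(u^*,v^*)$ gives
$$\langle p'+sp,v^*\rangle+\langle q'+sq,u^*\rangle\le Q(s)/s<0.$$
Now let $s$ decrease to $\bar s$. □

The algorithm maintains positive vectors $\xi$ and $\sigma$, which stand for $u$ and $v$ up to a common scale factor. They need not correspond to a point of $\mathcal L$. By Lemma 2, a step along (2) does not increase
$$\Phi=\langle\xi,v^*\rangle+\langle\sigma,u^*\rangle. \tag{3}$$
We aim to make every product $\xi^j\sigma^j$ much larger than $\Phi^2$. The larger of $\xi^j$ and $\sigma^j$ then shows which of $u^{*j}$ and $v^{*j}$ is nonzero. Observe that raising $\sigma^j$ has no effect on $\Phi$ unless $j\in S$.

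The products follow a vector barrier parameter $\mu=\theta\omega$, where $\theta>0$ is a common level and $\omega\ge e$ is a vector of weights. Define
$$\rho^j=\frac{\xi^j\sigma^j}{\mu^j},\qquad r^j=1-\rho^j,\qquad\|h\|_\omega^2=\sum_j\omega^j(h^j)^2.$$
The direction is required to satisfy
$$\Delta\sigma^j+\frac1\lambda\,\frac{\mu^j}{(\xi^j)^2}\,\Delta\xi^j=\frac{\mu^j}{\xi^j}-\sigma^j. \tag{4}$$
For $\lambda=1$ this is Newton's equation for $\sigma^j=\mu^j/\xi^j$. We take $\lambda$ small, which shifts the large relative changes from $\xi$ to $\sigma$.

**Algorithm W**

*Parameters.* Let $M$ be the least integer with $M\ge m$ and $512\,k\ln(2M)\le\sqrt M$. Set
$$K=k\ln(2M),\qquad\lambda=16\,(K^2/M)^{1/3},\qquad\gamma=\frac1{140\,(MK)^{1/3}},\qquad N=\lceil9K/\gamma\rceil.$$

*Data.* The set $G$.

*Step 0: Initialization.* Set $\xi=\sigma=\omega=e$ and $\theta=1$.

*Step 1: Search direction.* With $\mu=\theta\omega$, set $D^{jj}=\lambda(\xi^j)^2/\mu^j$ and $y^j=\lambda\xi^jr^j$. Solve (1) for the right-hand sides $0$ and $y$. If $q=0$, stop. Otherwise compute $(\Delta\xi,\Delta\sigma)$ from (2).

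*Step 2: Step size.* Set $a^j=\xi^j\Delta\sigma^j/\mu^j$ and
$$\alpha=\frac1{4\max\{1,\lambda\|a\|_\omega\}},\qquad\xi_+=\xi+\alpha\Delta\xi,\qquad\tilde\sigma=\sigma+\alpha\Delta\sigma.$$

*Step 3: Updates.* Set $\theta_+=(1+\gamma)\theta$. For each $j$:

i. If $\xi_+^j\tilde\sigma^j<\theta_+\omega^j/2$, *reset* $j$: set $\omega_+^j=2\omega^j$ and $\sigma_+^j=\theta_+\omega_+^j/\xi_+^j$.

ii. Otherwise set $\omega_+^j=\omega^j$ and $\sigma_+^j=\min\{\tilde\sigma^j,\ \theta_+\omega^j/\xi_+^j\}$.

Replace $(\xi,\sigma,\omega,\theta)$ by $(\xi_+,\sigma_+,\omega_+,\theta_+)$. Steps 1–3 form an *iteration*, and $N$ iterations followed by Step 4 form a *cycle*. Return to Step 1 until the current cycle has had $N$ iterations.

*Step 4: End of cycle.* Set $\theta=\min_j\xi^j\sigma^j$, then $\sigma^j=\theta/\xi^j$ for all $j$, and $\omega=e$. Form the estimate
$$A=\{j\in G:\xi^j<\sigma^j\}\cup\{j\notin G:\xi^j\ge\sigma^j\}.$$
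If the system
$$Wx+c=B^Tz,\qquad d_j(x)=0\ \ (j\in A),\qquad z^j=0\ \ (j\notin A) \tag{5}$$
has a unique solution and this solution is a KKT pair, stop. Otherwise begin a new cycle at Step 1.

**Remark 1.** Unlike the method of [4], Algorithm W keeps neither feasibility nor monotone descent of $f$. Its barrier parameters grow because the iterates are not normalized. Progress is measured by $\Phi^2/\theta$.

**Remark 2.** No earlier solve is needed when the solution is sparse. With $G=\emptyset$, the integer $k$ bounds the number of positive multipliers. When the constraints are $x\ge0$ and $G$ contains all of them, it bounds the number of nonzero variables.

## 3. Convergence analysis

The analysis has three steps. We show that an iteration reduces the deficit $r$, that the weights therefore stay bounded, and that a cycle reduces $\Phi^2/\theta$. The parameters satisfy
$$\lambda\le\tfrac14,\qquad\gamma\le\tfrac18,\qquad M\gamma^2=\frac1{1225\,\lambda},\qquad N\le\frac{10K}\gamma=1400\,M^{1/3}K^{4/3}\le6M\lambda^2. \tag{6}$$

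**Lemma 3.** *Suppose Assumptions 1–2 hold. Suppose an iteration starts with*
$$\xi>0,\qquad\omega\ge e,\qquad0\le r\le e/2,\qquad\|r\|_\omega^2\le\lambda^{-3}, \tag{7}$$
*and does not stop. Then $\frac34\xi\le\xi_+\le\frac32\xi$, and the vector with components $\tilde r^j=1-\xi_+^j\tilde\sigma^j/\mu^j$ satisfies*
$$\|\tilde r\|_\omega^2\le(1-\lambda/12)\,\|r\|_\omega^2.$$

**Proof:** By the first equation of Lemma 2, which is (4), we have $\Delta\xi^j=\lambda\xi^j(r^j-a^j)$. The second equation then reads
$$\langle r,a\rangle_\omega=\|a\|_\omega^2. \tag{8}$$
Since $\omega\ge e$, the step size rule gives $\alpha\le1/4$ and $\alpha\lambda|a^j|\le1/4$. The bounds on $\xi_+$ follow.

Below, products of vectors are componentwise. From $e-\tilde r=(e+\alpha\lambda(r-a))(\rho+\alpha a)$ we get
$$\tilde r-r=-\alpha a-\alpha\lambda\rho r+\alpha\lambda a(\rho-\alpha r)+\alpha^2\lambda a^2.$$
Now $0\le\rho-\alpha r\le\rho$, so $ra(\rho-\alpha r)\le\rho(r^2+a^2)/2$. Using (8), $e/2\le\rho\le e$ and $r\le e/2$, we obtain
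$$\langle r,\tilde r-r\rangle_\omega\le-\alpha\Big(1-\frac\lambda2-\frac{\alpha\lambda}2\Big)\|a\|_\omega^2-\frac{\alpha\lambda}4\|r\|_\omega^2\le-\frac{27}{32}\alpha\|a\|_\omega^2-\frac{\alpha\lambda}4\|r\|_\omega^2.$$
Also $\|\tilde r-r\|_\omega\le\frac32\alpha\|a\|_\omega+\alpha\lambda\|r\|_\omega$, whence
$$\|\tilde r-r\|_\omega^2\le\tfrac98\alpha\|a\|_\omega^2+\tfrac18\alpha\lambda\|r\|_\omega^2.$$
Together these give
$$\|\tilde r\|_\omega^2\le\|r\|_\omega^2-\tfrac9{16}\alpha\|a\|_\omega^2-\tfrac38\alpha\lambda\|r\|_\omega^2.$$
If $\alpha=1/4$, the last term proves the claim. Otherwise $\|a\|_\omega>1/\lambda$, and (7) yields
$$\alpha\|a\|_\omega^2=\frac{\|a\|_\omega}{4\lambda}\ge\frac1{4\lambda^2}\ge\frac\lambda4\|r\|_\omega^2,$$
so the middle term proves it. □

**Lemma 4.** *Suppose Assumptions 1–2 hold. Then, before and after every completed iteration, (7) holds and $\sum_j\omega^j\le2M$.*

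**Proof:** Write $F=\|r\|_\omega^2$ and $\Omega=\sum_j\omega^j$. Each cycle starts with $F=0$ and $\Omega=m$. Suppose the claims have held so far in the cycle, and consider the next iteration. Put
$$\hat r^j=1-\frac{\xi_+^j\tilde\sigma^j}{\theta_+\omega^j}=\frac{\tilde r^j+\gamma}{1+\gamma}.$$
If $j$ is reset, then $\hat r^j>1/2$, $r_+^j=0$, and $\Omega$ grows by $\omega^j$. Otherwise $r_+^j=\max\{\hat r^j,0\}\le1/2$. Thus the first three conditions in (7) persist, and
$$F_++\tfrac14(\Omega_+-\Omega)\le\|\hat r\|_\omega^2\le\big(\|\tilde r\|_\omega+\gamma\sqrt{2M}\big)^2\le\Big(1+\frac\lambda{24}\Big)\|\tilde r\|_\omega^2+\frac{50M\gamma^2}\lambda.$$
By Lemma 3 and (6),
$$F_++\tfrac14(\Omega_+-\Omega)\le\Big(1-\frac\lambda{24}\Big)F+\frac1{24\lambda^2}. \tag{9}$$
Hence $F_+\le\lambda^{-3}$. Summing (9) over the iterations of the cycle so far gives $\Omega_+\le m+N/(6\lambda^2)\le2M$. □

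The quality of the guess enters only in the third step.

**Lemma 5.** *Suppose Assumptions 1–2 hold. Then every complete cycle multiplies $\Phi^2/\theta$ by at most $\exp(-K)$.*

**Proof:** Consider an iteration in which no index of $S$ is reset. Then $\sigma_+^j\le\tilde\sigma^j$ wherever $u^{*j}>0$, so Lemma 2 gives $\Phi_+\le\Phi$.

In any iteration, we have $\mu^j\le2\xi^j\sigma^j$ and $\xi_+^j\ge\frac34\xi^j$. Therefore
$$\sigma_+^j\le2(1+\gamma)\mu^j/\xi_+^j\le6\sigma^j,$$
and $\Phi_+\le6\Phi$.

Each reset doubles a weight. By Lemma 4, an index is thus reset at most $\log_2(2M)$ times in a cycle, and at most $k\log_2(2M)$ iterations reset an index of $S$. Step 4 does not increase $\sigma$. Consequently the cycle multiplies $\Phi$ by at most $6^{k\log_2(2M)}\le\exp(3K)$.

The $N$ iterations multiply $\theta$ by $(1+\gamma)^N\ge\exp(8\gamma N/9)\ge\exp(8K)$. By (7), Step 4 at most halves it. So $\theta$ grows by a factor of at least $\exp(7K)$, and the claim follows. □

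**Theorem 6.** *Suppose Assumptions 1–2 hold. Let $R$ bound all $d_j(x^*)$ and $z^{*j}$, and let $0<\epsilon\le R$. Within*
$$1400\,(MK)^{1/3}\big(K+2\ln(mR/\epsilon)\big) \tag{10}$$
*iterations, Algorithm W either stops at a KKT pair or produces an estimate with*
$$\{j:z^{*j}\ge\epsilon\}\subseteq A\subseteq\{j:d_j(x^*)<\epsilon\}. \tag{11}$$
*All later estimates satisfy (11) as well. For $m\ge2$ and $k\le\sqrt m/\ln m$, the bound (10) is $O\big((mk\log m)^{1/3}(k\log m+\log(R/\epsilon))\big)$.*

**Proof:** Initially $\Phi\le mR$ and $\theta=1$. By Lemma 5, we have $\Phi^2<\epsilon^2\theta$ at the end of cycle number $\lfloor2\ln(mR/\epsilon)/K\rfloor+1$ and of every later cycle. By (6), the first of these moments comes within (10) iterations.

At such a moment $\xi^j\sigma^j=\theta$ for all $j$. If $v^{*j}\ge\epsilon$, then $\xi^j\le\Phi/\epsilon<\sqrt\theta$, so $\xi^j<\sigma^j$. Likewise, $u^{*j}\ge\epsilon$ implies $\sigma^j<\xi^j$. By the definitions of $u$, $v$ and $A$, this is (11). Finally, $k\le\sqrt m/\ln m$ implies $M=O(m)$. □

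No nondegeneracy has been used so far. To obtain the solution itself, we add a standard assumption. Strict complementarity is not required.

**Assumption 3.** The rows $B_j$ with $d_j(x^*)=0$ are linearly independent, and $W$ is positive definite on $\{h: B_jh=0\text{ whenever }z^{*j}>0\}$.

**Theorem 7.** *Suppose Assumptions 1–3 hold, and that all nonzero $d_j(x^*)$ and $z^{*j}$ lie in $[\epsilon,R]$, where $0<\epsilon\le R$. Then Algorithm W stops at a KKT pair within (10) iterations.*

**Proof:** By (11), the estimate $A$ contains every constraint with a positive multiplier, and only active constraints. So $(x^*,z^*)$ solves (5). A solution $(h,w)$ of the corresponding homogeneous system has $B_Ah=0$ and $Wh=B_A^Tw_A$. Hence $\langle h,Wh\rangle=0$, and Assumption 3 gives first $h=0$ and then $w=0$. Step 4 therefore stops. □

**Remark 3.** The algorithm does not use $R$ or $\epsilon$. If $k$ is unknown, one can interleave runs for $k=1,2,4,\dots$, which costs a factor $O(\log m)$ in Theorem 7.

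## 4. Worst-case examples

We now show that the exponent $1/3$ cannot be lowered. The examples have the form
$$\min_{x\in\mathcal R^m}\ \tfrac12\langle x,Wx\rangle-\langle e,x\rangle\quad\text{s.t.}\quad x\ge0, \tag{12}$$
with $W$ positive definite. The origin is a non-KKT stationary point. In our examples exactly one of its constraints must be released, so the guess $G=\{1,\dots,m\}$ has $k=1$.

A *query* consists of vectors $p,q\ge0$ with $p+q>0$, and a vector $y$. The *answer* is the solution $(x,z)$ of
$$z=Wx-e,\qquad p^jx^j+q^jz^j=y^j\quad(j=1,\dots,m). \tag{13}$$
It exists and is unique, because the homogeneous system forces $\langle x,Wx\rangle\le0$. A *deterministic method* chooses each query, and its output, as an arbitrary function of the earlier answers.

A Newton system with any nonnegative diagonal scaling, barrier vector and right-hand side is a query. So is minimization with some variables held fixed. The choice $q=0$ gives function values, gradients and products with $W$. The model thus includes Algorithm W and the algorithm of [4] with exact Hessians. It excludes direct access to the entries of $W$, such as its diagonal.

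We need a fact from linear algebra. Its proof uses the maximum-determinant argument familiar from subset selection (cf. [3]).

**Lemma 8.** *Let $a_j\in\mathcal R^\nu$ for $j$ in a finite set $Q$, and let $\ell\ge1$ be an integer with $|Q|>2\nu\ell$. For all but at most $2\nu\ell$ indices $i\in Q$, there is $\kappa\in\mathcal R^Q$ with*
$$\sum_j\kappa^ja_j=0,\qquad\kappa^i=1,\qquad\max_{j\ne i}|\kappa^j|\le\frac1\ell,\qquad\sum_{j\ne i}(\kappa^j)^2\le\frac1\ell.$$

**Proof:** We first show that any family of more than $2\nu$ vectors has a subfamily $H$ of size $2\nu$ that represents each remaining vector with coefficients of Euclidean norm at most one. Work in the span of the family, which we may assume is nonzero. Choose $H$ to maximize $\det\sum_{j\in H}a_ja_j^T$.

For $i\notin H$, let $V=\sum_{j\in H\cup\{i\}}a_ja_j^T$ and $t_j=\langle a_j,V^{-1}a_j\rangle$. Since $\det(V-a_ja_j^T)=(1-t_j)\det V$, maximality makes $t_i$ the least of these $2\nu+1$ numbers. Their sum is at most $\nu$, so $t_i\le1/2$. The numbers $s_j=\langle a_j,V^{-1}a_i\rangle$, $j\in H\cup\{i\}$, satisfy $\sum s_ja_j=a_i$ and $\sum s_j^2=t_i=s_i$. Hence $a_i=\sum_{j\in H}s_ja_j/(1-t_i)$, and the coefficients have squared norm $t_i/(1-t_i)\le1$.

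Now remove $\ell$ such subfamilies from $Q$ in succession. Each remaining vector has $\ell$ representations with disjoint supports. Averaging them gives $\kappa$. □

The Hessian is built while the queries are answered, one rank-one term at a time. Each term is constant on a set $C$ of candidates for the released constraint, and each query uses up about $T^2\log^2m$ candidates, where $T$ is the total number of queries. Let $m\ge3$, and fix an integer $T$ with
$$1\le T\le2^{-10}(m/\ln^2m)^{1/3}. \tag{14}$$
Put $\tau=1/(8T)$. Given vectors $\zeta_1,\zeta_2,\dots$, write
$$H_t=ee^T+\frac1\tau\sum_{s\le t}\zeta_s\zeta_s^T,\qquad W_t=\tfrac18I+H_t.$$

**Lemma 9.** *Consider a deterministic method that makes $T$ queries. For every $t\le T$ there are vectors $\zeta_1,\dots,\zeta_t,\eta$ and a set $C$ with $|C|\ge m/2$ that have the following properties. Here $x_1,\dots,x_t$ are the first $t$ answers when $W=W_t$, and $\psi=\eta+\sum_{s\le t}\zeta_s$.*

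(a) *$\zeta_s^j=\tau$ for all $s\le t$ and $j\in C$.*

(b) *$\eta$ is orthogonal to $x_1,\dots,x_t$.*

(c) *$|\psi^j-1|\le1/4$ for $j\in C$, and $1/2\le\psi^j\le m$ for all $j$.*

(d) *$\|\eta\|_\infty\le m$ and $\|\zeta_s\|_\infty\le2m$.*

**Proof:** Let $\nu=T+3$ and $g=\lceil2^{19}\nu^2\ln m\rceil\le2^{24}T^2\ln m$. By (14),
$$3Tg\ln m\le m/4. \tag{15}$$
For $t=0$, take $\eta=e$ and $C=\{1,\dots,m\}$. Suppose the construction has reached $t<T$, and let $(p,q,y)$ be the next query. Divide its $j$th equation by $p^j+q^j/8$. For $W=\frac18I+H$ it then takes the form
$$x+D(Hx-e)=\bar y, \tag{16}$$
where the diagonal matrix $D\ge0$ and the vector $\bar y$ do not depend on $H$. Let $x^\circ$ solve (16) for $H=H_t$, and write $\|h\|_D^2=\langle h,Dh\rangle$.

List $C$ as $j_1,j_2,\dots$ in order of nonincreasing $D^{jj}$. By (15), $|C|\ge g$. Let
$$\Gamma=\max_{g\le i\le|C|}\ i\sqrt{D^{j_ij_i}},$$
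and let $m'$ be a value of $i$ that attains the maximum.

*A vector with one large entry.* Let $\ell=\lfloor(m'-1)/(2\nu)\rfloor$, so that $m'/(4\nu)\le\ell\le m/(2\nu)$. Apply Lemma 8 with $Q=\{j_1,\dots,j_{m'}\}$, letting $a_j$ list the $j$th components of the at most $\nu$ vectors
$$x_1,\dots,x_t,\quad x^\circ,\quad De,\quad D\eta,\quad\psi-e.$$
This yields an index $j^*\in Q$ and a vector $\kappa$, which we extend by zero. The vector $\Delta=\ell\kappa/64$ is orthogonal to all the listed vectors, and
$$\Delta^{j^*}=\frac\ell{64},\qquad\max_{j\ne j^*}|\Delta^j|\le\frac1{64},\qquad\sum_{j\ne j^*}(\Delta^j)^2\le\frac\ell{64^2}. \tag{17}$$
Since $\sqrt{D^{j^*j^*}}\ge\Gamma/m'$, we have $\|\Delta\|_D\ge\Gamma/(256\nu)$.

*Rounding.* Let $J=\{j_i:i>g\}\setminus\{j^*\}$. For $j=j_i\in J$, put $h^j=\eta^j+\Delta^j-\tau$ and $U^j=2i/g$. By (a), $\eta^j=\psi^j-t\tau$ on $C$, so (c) and (17) give $0\le h^j\le2\le U^j$.

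Consider the polytope of all $w\in\mathcal R^J$ such that $0\le w\le U$ and $w-h$ is orthogonal to the restrictions to $J$ of
$$x_1,\dots,x_t,\quad x^\circ,\quad De,\quad D\eta,\quad D\Delta,\quad(1/U^j)_j,\quad(D^{jj}U^j)_j.$$
It contains $h$. Let $w$ be a vertex, and let $E$ be $w-h$ extended by zero.

At most $\nu+2$ components of $w$ lie strictly between their bounds. The number at their upper bounds is at most $\sum w^j/U^j=\sum h^j/U^j\le g\ln m$. Moreover $(E^j)^2\le U^j(w^j+h^j)$, so
$$\|E\|_D^2\le2\sum_{j\in J}D^{jj}U^jh^j\le\sum_{g<i\le m}\frac{8\Gamma^2}{gi}\le\frac{8\Gamma^2\ln m}g\le\|\Delta\|_D^2.$$
Choose $\beta\in[0,1]$ with $\|E\|_D^2=\beta\|\Delta\|_D^2$.

*The update.* Set
$$\zeta_{t+1}=\eta+\Delta+E,\qquad\eta_+=\beta\Delta-E.$$
Then $\psi_+=\psi+(1+\beta)\Delta$. Let
$$C_+=\{j\in J:\ w^j=0,\ |\psi_+^j-1|\le1/4\}.$$
The vector $\zeta_{t+1}$ is orthogonal to $x_1,\dots,x_t$, so $W_{t+1}$ gives the same first $t$ answers as $W_t$. On $J$ we have $\zeta_{t+1}^j=w^j+\tau$, which proves (a). Only components of $\psi$ in $C$ change, so (c) follows from (17). Property (d) follows from $\|\Delta\|_\infty\le m/128$ and $\|E\|_\infty\le2m/g$.

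For (b), note that $\eta_+$ is orthogonal to $x_1,\dots,x_t$ and to $x^\circ$. By (16), the new answer satisfies
$$(I+DH_t)(x_{t+1}-x^\circ)=-\tau^{-1}\langle\zeta_{t+1},x_{t+1}\rangle\,D\zeta_{t+1}. \tag{18}$$
The vector $D\eta_+$ is supported in $C$, and its components sum to zero. Hence $H_tD\eta_+=0$ by (a). The orthogonality conditions imposed on $\Delta$ and $E$ also give
$$\langle\eta_+,D\zeta_{t+1}\rangle=\beta\|\Delta\|_D^2-\|E\|_D^2=0.$$
Taking the inner product of (18) with $\eta_+$ thus yields $\langle\eta_+,x_{t+1}-x^\circ\rangle=0$. This proves (b).

*The size of $C_+$.* In one step, at most $g+1+(\nu+2)+g\ln m\le3g\ln m$ candidates are lost because $j\notin J$ or $w^j>0$. By (15), these losses total at most $m/4$.

To count the other losses, let $\Psi$ be the sum of $(\psi^j-1)^2$ over the indices that have not yet served as $j^*$. Initially $\Psi=0$. Since $\Delta$ is orthogonal to $\psi-e$, it follows from (c) and (17) that one step increases $\Psi$ by at most
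$$4\,|\psi^{j^*}-1|\,\Delta^{j^*}+4\sum_{j\ne j^*}(\Delta^j)^2\le\frac\ell{32}\le\frac m{64\nu}.$$
Hence $\Psi\le m/64$ throughout. An index lost because $|\psi^j-1|>1/4$ contributes more than $1/16$ to $\Psi$ from then on, so there are at most $m/4$ such indices. Therefore $|C_+|\ge m/2$. □

It remains to place the solution on one of the candidates.

**Theorem 10.** *Let $T$ satisfy (14). For every deterministic method that makes at most $T$ queries, there are two problems (12) on which it receives identical answers and which have the following properties.*

(i) *The eigenvalues of $W$ lie in $[1/16,\,m^4]$.*

(ii) *The solution is $x^*=\frac45e_i$, and $1/8\le z^{*j}\le m$ for all $j\ne i$.*

(iii) *The index $i$ differs between the two problems.*

*In particular, on at least one of them the method fails to identify the active set, and on at least one it fails to output a point within distance $1/2$ of $x^*$.*

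**Proof:** We may assume that exactly $T$ queries are made. Take the objects of Lemma 9 for $t=T$. Apply Lemma 8 on $C$ to the components of $x_1,\dots,x_T$, with $\ell=16$. It provides a vector $\kappa$ for at least $m/2-32T\ge2$ indices $i\in C$.

For such an index, extend $\kappa$ by zero and set
$$\pi=\eta-\eta^i\kappa,\qquad W=W_T+\pi\kappa^T+\kappa\pi^T+32\,\pi\pi^T.$$
Both $\pi$ and $\kappa$ are orthogonal to $x_1,\dots,x_T$. So $W$ gives the same answers as $W_T$, whichever $i$ is chosen.

We have
$$W-W_T=32\,(\pi+\kappa/32)(\pi+\kappa/32)^T-\kappa\kappa^T/32,$$
and $\|\kappa\|^2\le2$. The least eigenvalue of $W$ is therefore at least $1/8-1/16$. By (d), $\|\zeta_s\|^2$ and $\|\pi\|^2$ are at most $4m^3$. Hence $\|W\|\le(32T^2+200)m^3$, which is at most $m^4$ by (14). This proves (i).

Since $\pi^i=0$, $\kappa^i=1$ and $\zeta_s^i=\tau$ for all $s$,
$$We_i=\tfrac18e_i+e+\psi-\eta^i\kappa.$$
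Now $\psi^i-\eta^i=T\tau=1/8$, so the $i$th component of this vector is $5/4$. Put $x^*=\frac45e_i$ and $z^*=Wx^*-e$. Then $z^{*i}=0$, and
$$z^{*j}=\tfrac45(\psi^j-\eta^i\kappa^j)-\tfrac15\qquad(j\ne i).$$
By (c), $|\eta^i\kappa^j|\le9/128$ and $1/2\le\psi^j\le m$, which gives $1/8\le z^{*j}\le m$. Thus $(x^*,z^*)$ is the KKT pair, proving (ii). Two choices of $i$ give (iii), and their solutions are at distance $\frac45\sqrt2>1$. □

**Corollary 11.** *On the problems (12) that satisfy* (i) *and* (ii), *the least worst-case number of queries with which a deterministic method finds the solution lies between $\Omega(m^{1/3}\log^{-2/3}m)$ and $O(m^{1/3}\log^{4/3}m)$.*

**Proof:** The lower bound is Theorem 10. These problems satisfy Assumptions 1–3 with $G=\{1,\dots,m\}$ and $k=1$, and Theorem 7 applies with $R=m$ and $\epsilon=1/8$. Algorithm W makes two queries per iteration and one more per cycle. □

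## 5. Concluding remarks

For convex quadratic programs, an active set with few errors lowers the exponent of $m$ in the interior-point iteration bound from $1/2$ to $1/3$. For deterministic methods in the query model of Section 4 it can do no more, even if a single constraint is wrong. In that model, no choice of vector barrier parameter makes the cost of leaving a non-KKT stationary point depend only on the number of constraints to be released.

Several questions remain open. The bounds match in $m$, up to logarithms, but we have not determined the best dependence on $k$. The lower bound does not cover randomized methods. The constants were chosen to keep the proofs short, and Algorithm W has been neither tested numerically nor analyzed in finite precision. Finally, it would be of interest to obtain the same bound with nonlinear constraints, or with the feasibility and monotone descent of [4].
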